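# The facets with right-hand side one of the edge-weighted clique polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the polytope $\mathrm{CP}_b$ of the edge sets of cliques with at most $b$ nodes in a complete graph on $p\ge4$ nodes. For $b\ge4$, we characterize all facet-defining inequalities with integer coefficients and right-hand side one. Such an inequality is valid if and only if it satisfies four local conditions. It then defines a facet if and only if an explicit graph has no bipartite component. The answer is the same for every $b\ge4$ and can be found in $O(p^4)$ time. This covers the sunflower and 2-partition inequalities of Park, Lee and Park, and their whole projected class. It also shows that their sunflower theorem, as printed, needs a further hypothesis, which we determine exactly. The facets characterized here number $2^{\Theta(p^2)}$, and only $2^{O(p^{3/2}\log p)}$ of them belong to those classes.

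*Keywords:* Integer programming; Edge-weighted clique problem; Facet characterization; Sunflower inequality

## 1. Introduction

This paper deals with the *edge-weighted maximal clique problem*. The data are a complete graph $G=(V,E)$, a real weight on each edge, and an integer $b$. The aim is to select at most $b$ nodes so that the edges among them have the largest total weight. With one variable for each edge (the natural formulation), this is linear optimization over
$$\mathrm{CP}_b=\operatorname{conv}\{\chi^U \mid U\subseteq V,\ |U|\le b\},$$
where $\chi^U\in\{0,1\}^E$ is the incidence vector of the edges with both ends in $U$.

Dijkhuizen and Faigle, 1993, gave five classes of facets of $\mathrm{CP}_b$. Park et al., 1996, added node variables and projected inequalities of Padberg, 1989, back to the edge variables. They obtained a large class of valid inequalities and stated a sufficient condition, the sunflower condition, for a member to define a facet. The polytope with node variables was studied further by Mehrotra, 1997, Macambira and de Souza, 2000, Hunting et al., 2001, Sørensen, 2004, and Djeumou Fomeni, 2015. For $\mathrm{CP}_b$ itself, the results of Park et al., 1996, are the closest earlier work that we know.

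The five classes of Dijkhuizen and Faigle and the projected class of Park et al. have integer coefficients and right-hand side one. We call any inequality of this form a *unit inequality*, and a facet defined by one a *unit facet*. Our main result, Theorem 4.2, characterizes all unit facets for $b\ge4$. More generally, it gives the dimension of the face defined by any valid unit inequality. No assumption is made on the support or on the size of the coefficients.

Classifying facets by their right-hand side is an established approach. For example, Oosten et al., 2001, treated right-hand sides one and two for the clique partitioning polytope of Grötschel and Wakabayashi, 1990. That polytope allows several disjoint cliques, so its classification does not apply to $\mathrm{CP}_b$.

Section 2 recalls the earlier results. Section 3 shows that, for integer inequalities with a given positive right-hand side, only cliques of bounded size matter. The main theorem is proved in Section 4. In Section 5, we derive an exact facet condition for sunflowers whose petals lie outside the core but may overlap arbitrarily. Section 6 compares the unit facets with the projected formulation, and Section 7 contains concluding remarks.

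We end this section with notation. Let $p=|V|\ge4$ and $q=|E|$. We assume $b\ge2$, and $\mathrm{CP}_b=\mathrm{CP}_p$ if $b>p$. The polytope contains the origin and the unit vectors, so it has dimension $q$. The elements of $E$ will be called *pairs*. For $c\in\mathbb R^E$ and $U\subseteq V$, let $c(U)=c\chi^U$. For disjoint sets $X,Y$, let $c[X:Y]$ be the sum of $c$ over the pairs with one end in each.

Suppose that $ay\le r$ is valid for $\mathrm{CP}_b$, with $r>0$. A set $U$ with $a(U)=r$ is a *root*. Let $F_b$ be the face defined by the inequality, and let
$$L_b=\{c\in\mathbb R^E\mid c(U)=0\text{ for all roots }U\text{ with }|U|\le b\}.$$
The vectors of the roots lie on a hyperplane that misses the origin, so they are affinely independent exactly when they are linearly independent. Hence
$$\dim F_b=q-1-\dim L_b. \tag{1}$$

## 2. Previous studies on the polytope $\mathrm{CP}_b$

The triangle, Z-, W- and S-inequalities of Dijkhuizen and Faigle, 1993, are built on paths with three, four, five and six nodes. Their fifth class, the partition inequalities, is the case $|S|=1$ of (2) below.

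Park et al., 1996, considered the system
$$\sum_{u\in X}y_{iu}-y(X)\le x_i\quad(i\notin X),\qquad \sum_{i\in X}x_i-y(X)\le1,\qquad y\ge0,$$
where $X$ ranges over the nonempty subsets of $V$. Let $P$ be its projection onto the $y$ variables. Then $P\supseteq\mathrm{CP}_b$, and their Corollary 4.3 gives the following description.

**Theorem 2.1** (Park et al., 1996). *The polyhedron $P$ is described by $y\ge0$ and the inequalities*
$$\sum_{i\in S}\sum_{u\in S_i}y_{iu}-\sum_{i\in S}y(S_i)-y(S)\le1, \tag{2}$$
*where $\emptyset\ne S\subseteq V$ and $\emptyset\ne S_i\subseteq V\setminus\{i\}$ for all $i\in S$.*

We call $S$ the *core* and the sets $S_i$ the *petals*. Inequality (2) is a *sunflower inequality* if the following conditions hold.

1. No petal meets the core.
2. A petal with one node is contained in every petal.
3. $|S_i\cap S_j|\le1$ for all $i\ne j$.

Theorem 5.1 of Park et al., 1996, states that the sunflower inequalities define facets when $b\ge4$. Their Theorem 5.2 states the same for the *2-partition inequalities*
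$$y[S:T]-y(S)-2y(T)\le1, \tag{3}$$
where $S$ and $T$ are disjoint and nonempty. They remark that the sunflower condition is not necessary, and that (2) need not define a facet.

Both proofs are deferred to a working paper that we have not seen. Our comments concern the printed statements, and we use neither theorem.

## 3. Inequalities with a given right-hand side

In this section, $a\in\mathbb Z^E$ and $r$ is a positive integer. For $v\in U$, let
$$d_U(v)=\sum_{u\in U\setminus\{v\}}a_{uv}=a(U)-a(U\setminus\{v\}).$$
For $X\subseteq U$, let $d_U(X)=\sum_{v\in X}d_U(v)$. Counting pairs gives
$$d_U(U)=2a(U),\qquad a(U\setminus X)=a(U)-d_U(X)+a(X). \tag{4}$$
The first result is an elementary averaging argument.

**Proposition 3.1.** *If $ay\le r$ is valid for $\mathrm{CP}_{2r+2}$, then it is valid for $\mathrm{CP}_p$.*

**Proof.** Let $U$ be an inclusionwise minimal set with $a(U)>r$, and let $\delta=a(U)-r\ge1$. By minimality, $d_U(v)\ge\delta$ for every $v\in U$. Then (4) gives $|U|\delta\le2(r+\delta)$, so $|U|\le2r+2$. □

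The bound is best possible when $p\ge2r+2$. If $M$ is a matching with $r+1$ edges, then $\sum_{e\in M}y_e\le r$ is valid for $\mathrm{CP}_{2r+1}$ but not for $\mathrm{CP}_{2r+2}$.

Now let $ay\le r$ be valid for $\mathrm{CP}_p$, and let $U$ be a root. By (4),
$$a(X)\le d_U(X)\quad\text{for all }X\subseteq U. \tag{5}$$
In particular, the numbers $d_U(v)$ are nonnegative integers with sum $2r$. Define
$$K=\{v\in U\mid d_U(v)>0\},\qquad R=U\setminus K.$$
Then
$$1\le|K|\le2r,\qquad a_{vw}\le0\ \text{ for all distinct }v,w\in R. \tag{6}$$

**Theorem 3.2.** *If $ay\le r$ is valid for $\mathrm{CP}_{2r+2}$, then $F_b$ has the same dimension for all $b\ge6r+1$.*

**Proof.** The inequality is valid for $\mathrm{CP}_p$ by Proposition 3.1. Let $U$ be a root such that $\chi^U$ is not a linear combination of the vectors of smaller roots. By (1) and induction on the size of a root, it suffices to show that $|U|\le6r+1$.

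Suppose that $X\subseteq R$ has three nodes and that $a$ vanishes on its three pairs. By (4), $U\setminus Y$ is a root for every $Y\subseteq X$. Every pair misses some node of $X$, so
$$\sum_{Y\subseteq X}(-1)^{|Y|}\chi^{U\setminus Y}=0.$$
This contradicts the choice of $U$. Hence the pairs in $R$ with coefficient zero form a triangle-free graph.

Let $f=|R|$ and $m=-a(R)$. By Mantel's theorem, a triangle-free graph on $f$ nodes has at most $f^2/4$ edges. Together with (6), this gives
$$m\ge\binom f2-\frac{f^2}4=\frac{f(f-2)}4.$$

Since $d_U(R)=0$, we have $a[K:R]=2m$. Let $k=|K|$, and form $Y\subseteq R$ by taking each node independently with probability $1/k$. For $u\in K$, apply (5) to $\{u\}\cup Y$ and take expectations:
$$\frac{a[\{u\}:R]}k-\frac m{k^2}\le d_U(u).$$
Summing over $u\in K$ gives $m/k\le2r$, so $m\le4r^2$. Thus $f(f-2)\le16r^2$, which implies $f\le4r+1$. Therefore $|U|=k+f\le6r+1$. □

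Hence, for fixed $r$, one can decide in polynomial time whether an integer inequality $ay\le r$ defines a facet of $\mathrm{CP}_b$. For $r=1$, the next section lowers the threshold from seven to four and replaces the rank computation by a combinatorial condition.

## 4. Unit facets of $\mathrm{CP}_b$

Let $a\in\mathbb Z^E$, and let $H$ be the graph on $V$ whose edges are the pairs with $a_e=1$. From now on, edges, neighbors and paths refer to $H$. The subgraph induced by $U$ is denoted by $H[U]$.

**Proposition 4.1.** *Let $b\ge4$. The inequality $ay\le1$ is valid for $\mathrm{CP}_b$ if and only if the following conditions hold.*

- (V1) *$a_e\le1$ for every pair $e$.*
- (V2) *If distinct nodes $u,w$ have a common neighbor, then $a_{uw}\le-1$.*
- (V3) *The coefficients of the two diagonals of any 4-cycle of $H$ have sum at most $-3$.*
- (V4) *For any two disjoint edges, at least one of the four pairs between them has a negative coefficient.*

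**Proof.** If (V1) fails, a set of two nodes violates the inequality. If (V2), (V3) or (V4) fails, the three or four nodes involved form a set $U$ with $a(U)\ge2$.

Conversely, assume the four conditions. By Proposition 3.1, we need only consider $|U|\le4$. The graph $H$ has no triangle by (V2), and pairs outside $H$ have nonpositive coefficients. If $H[U]$ has at most one edge, then $a(U)\le1$. If it has two edges, (V2) or (V4) gives a negative pair in $U$. If it has three edges, it is a path or a star, and (V2) gives at least two negative pairs. Otherwise it is a 4-cycle, and (V3) applies. □

Assume now that (V1)–(V4) hold. A *wedge* is a path $u,v,w$ with $a_{uw}=-1$, and $v$ is its *center*. A node $z$ is *neutral* to a set $Q$ if $z\notin Q$ and $a_{zu}=0$ for all $u\in Q$.

We define a graph $\Gamma(a)$ whose vertices are the $q$ pairs. For every edge $uv$ of $H$ and every node $z\notin\{u,v\}$, the pairs $zu$ and $zv$ are joined by a *link* in either of the following cases.

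- (J1) The node $z$ is neutral to $\{u,v\}$.
- (J2) $\{a_{zu},a_{zv}\}=\{0,-1\}$, and some neighbor $z'$ of $z$ is neutral to $\{u,v\}$.

A pair $e$ receives a *loop* in each of the following cases.

- (L1) The pair $e$ is an edge, or it joins the ends of a wedge, or $a_e=-2$ and $e$ is a diagonal of a 4-cycle of $H$ whose other diagonal has coefficient $-1$.
- (L2) $a_e=0$, and $e$ joins the ends of a path $u,v,w,z$ in which $u,v,w$ and $v,w,z$ are wedges.
- (L3) $e=zv$, where $v$ is the center of a wedge to which $z$ is neutral.
- (L4) $a_e=0$, and both ends of $e$ are neutral to one and the same edge.

A loop counts as an odd cycle, and an isolated vertex without a loop is a bipartite component. Let $\beta(a)$ be the number of bipartite components of $\Gamma(a)$.

**Theorem 4.2.** *Let $b\ge4$ and $a\in\mathbb Z^E$. If (V1)–(V4) hold, then the face of $\mathrm{CP}_b$ defined by $ay\le1$ has dimension*
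$$q-1-\beta(a).$$
*Consequently, $ay\le1$ defines a facet of $\mathrm{CP}_b$ if and only if (V1)–(V4) hold and $\Gamma(a)$ has no bipartite component.*

The proof rests on a description of the roots of all sizes.

**Proposition 4.3.** *Assume (V1)–(V4), and let $U$ be a root of $ay\le1$. Every isolated node of $H[U]$ is neutral to the rest of $U$. The other nodes of $U$ induce one of the following configurations.*

1. *A path with two to five nodes. Pairs at distance two along the path have coefficient $-1$, and more distant pairs have coefficient $0$.*
2. *A graph $K_{2,2}$ or $K_{2,3}$. One side is a pair with coefficient $-2$, and the pairs in the other side have coefficient $-1$.*
3. *Two components, each an edge or a wedge. The pair joining their centers has coefficient $-1$, and all other pairs between them have coefficient $0$. Here the center of an edge is a suitable one of its ends.*

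**Proof.** By Proposition 4.1, the inequality holds for all subsets of $V$. An isolated node $z$ has only nonpositive coefficients in $U$, while $d_U(z)\ge0$. So it is neutral to the rest of $U$, and deleting it leaves a root. We may therefore assume that $H[U]$ has no isolated node. By (6), the set $K$ has at most two nodes and meets every edge of $H[U]$.

We use two consequences of (V2). A root that induces a path on $n$ nodes has $n-1$ edges and $n-2$ negative pairs at distance two, so its coefficients are as in case 1. A set that induces a star with $t$ leaves has value at most $t-\binom t2$, so it is a root only if it is an edge or a wedge.

Suppose that $H[U]$ is disconnected. Every component contains a node of $K$, so there are two components and both are stars. Each has value at most one. By (V4), the pairs between them contribute at most $-1$. Since $a(U)=1$, both stars are roots, and exactly one pair between them is nonzero, with coefficient $-1$. This pair cannot meet a wedge at a leaf, since the other edge of that wedge would violate (V4) with an edge of the second component. This gives case 3.

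Now suppose that $H[U]$ is connected and is not a star. Then $K=\{i,j\}$. A node $v\in R$ has all its neighbors in $U$ inside $K$. Since $d_U(v)=0$, its negative coefficients in $U$ sum to minus its degree in $H[U]$. If $v$ has degree one, (V2) therefore shows that its neighbor has degree at most two.

If $ij$ is an edge, then all nodes of $R$ have degree one, because $H$ has no triangle. So $H[U]$ is a path on four nodes.

If $ij$ is not an edge, the set $C$ of common neighbors of $i$ and $j$ in $U$ is nonempty. If some node of $R$ has degree one, then $|C|=1$ and both $i$ and $j$ have degree at most two. So $H[U]$ is a path on at most five nodes.

Otherwise $H[U]=K_{2,|C|}$ with $|C|\ge2$. A node of $C$ has degree two and forms a negative pair with every other node of $C$, so $|C|\le3$. If $|C|=2$, the two diagonals are negative with sum $-3$. If $|C|=3$, all pairs in $C$ have coefficient $-1$, and $a(U)=1$ gives $a_{ij}=-2$. This is case 2. □

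**Proof of Theorem 4.2.** Let $W$ be the space of vectors $c\in\mathbb R^E$ such that $c_e+c_f=0$ for every link $\{e,f\}$ and $c_e=0$ for every loop at $e$. Along a walk in $\Gamma(a)$, the values of $c$ alternate in sign. So $c$ vanishes on every component with an odd cycle and has one free parameter on each bipartite component. Thus $\dim W=\beta(a)$. Since $L_p\subseteq L_b\subseteq L_4$, by (1) it suffices to prove
$$L_4\subseteq W\subseteq L_p.$$

*First inclusion.* Let $c\in L_4$. Each configuration in the definition of $\Gamma(a)$ is a root with at most four nodes. We use the equations of these roots in turn.

- (L1) The edges show that $c$ vanishes on $H$. A wedge then gives $c_e=0$ for the pair of its ends. In a 4-cycle with diagonals $-1$ and $-2$, the first diagonal joins the ends of a wedge, so $c$ also vanishes on the second.
- (L2) The other five pairs in the path satisfy (L1), so $c_e=0$.
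- (J1) The root $\{u,v,z\}$ gives $c_{zu}+c_{zv}=0$.
- (J2) The root $\{u,v,z,z'\}$ gives $c_{zu}+c_{zv}+c_{z'u}+c_{z'v}=0$. The last two terms cancel by (J1).
- (L3) The wedge $u,v,w$ together with $z$ gives $c_{zu}+c_{zv}+c_{zw}=0$. By (J1), $c_{zu}=c_{zw}=-c_{zv}$, so $c_{zv}=0$.
- (L4) In the root formed by $e$ and the edge, the four terms between them cancel by (J1). So $c_e=0$.

Hence $c\in W$.

*Second inclusion.* Let $c\in W$. By (L3) and (J1), we have the following fact.

$(*)$ If $H[Q]$ is connected and contains a wedge, and $z$ is neutral to $Q$, then $c_{zu}=0$ for all $u\in Q$.

If $Q$ is an edge and $z$ is neutral to it, (J1) gives $c[\{z\}:Q]=0$. Every component $Q$ in cases 1–3 of Proposition 4.3 is an edge or contains a wedge. So, for every such component,
$$c[\{z\}:Q]=0\quad\text{whenever $z$ is neutral to }Q. \tag{7}$$

Let $U$ be any root. By (7) and (L4), the pairs that meet isolated nodes of $H[U]$ contribute zero in total to $c(U)$. It remains to consider the three configurations.

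In case 1, pairs at distance at most three have loops by (L1) and (L2). In a path $v_1,\dots,v_5$, the remaining pair $v_1v_5$ is linked to $v_1v_4$ by (J1). So $c$ vanishes on all pairs.

In case 2, all pairs have loops by (L1).

In case 3, let $Q_1,Q_2$ be the components, with centers $i,j$. The pairs inside them have loops by (L1). Every node of $Q_2\setminus\{j\}$ is neutral to $Q_1$, so (7) gives $c[Q_1:Q_2]=c[Q_1:\{j\}]$. Fix $z\in Q_2\setminus\{j\}$. It is a neighbor of $j$, so (J2) gives
$$c_{ji}+c_{ju}=0\quad\text{for all }u\in Q_1\setminus\{i\}.$$
This finishes the argument if $Q_1$ is an edge. If $Q_1$ is a wedge and $u$ is a leaf, then $c_{uz}=0$ by $(*)$. Since $u$ is neutral to $\{j,z\}$, (J1) gives $c_{uj}=0$. Hence $c_{ji}=0$ as well.

In all cases $c(U)=0$, so $c\in L_p$. □

**Corollary 4.4.** *The same unit inequalities define facets of $\mathrm{CP}_b$ for all $b\ge4$. Their coefficients lie in $\{1,0,-1,-2\}$. They can be recognized with $O(p^4)$ operations.*

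**Proof.** Neither (V1)–(V4) nor $\Gamma(a)$ depends on $b$. A pair with $a_e\le-3$ has no link and no loop, so it is a bipartite component. Every condition, link and loop involves at most four nodes, and bipartiteness is tested in linear time. □

In particular, Theorem 4.2 decides the status of every inequality (2), including those whose petals meet the core. The hypothesis $b\ge4$ cannot be dropped: $y_{12}+y_{34}\le1$ is valid for $\mathrm{CP}_3$ but violates (V4).

As a simple example, let $H$ have girth five and diameter two, as the Petersen graph does, and give all other pairs coefficient $-1$. Conditions (V1)–(V4) hold, and every pair has a loop by (L1). So the inequality defines a facet.

## 5. Sunflower facets of $\mathrm{CP}_b$

In this section, $S$ is nonempty and the petals $S_i$, $i\in S$, are arbitrary nonempty subsets of $V\setminus S$. For distinct $u,v\notin S$, let
$$N(u)=\{i\in S\mid u\in S_i\},\qquad m_{uv}=|N(u)\cap N(v)|.$$
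The coefficient of $y_{uv}$ in (2) is $-m_{uv}$. Park et al., 1996, obtained (3) by replacing this coefficient with $-2$ when all petals are equal. We make the corresponding replacement for every family of petals:
$$\sum_{i\in S}\sum_{u\in S_i}y_{iu}-y(S)-\sum_{\{u,v\}\subseteq V\setminus S}\min\{m_{uv},2\}\,y_{uv}\le1. \tag{8}$$
Here the edges of $H$ are the pairs $iu$ with $u\in S_i$.

**Theorem 5.1.** *Let $b\ge4$. Inequality (8) is valid for $\mathrm{CP}_b$. It defines a facet if and only if the following conditions hold.*

- (C1) *For every $i\in S$ and every $v\notin S\cup S_i$, some $u\in S_i$ has $m_{uv}\le1$.*
- (C2) *For any two disjoint petals $S_i,S_j$, some $u\in S_i$ and $v\in S_j$ lie in no common petal.*
- (C3) *The edge set of $H$ is neither a single edge nor two disjoint edges.*

**Proof.** Conditions (V1) and (V2) are immediate. Every 4-cycle has a diagonal in $S$ with coefficient $-1$ and a diagonal outside $S$ with coefficient $-2$. Two disjoint edges have distinct ends in $S$, and these form a negative pair. So (8) is valid.

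*Necessity.* If a coefficient $a_e$ can be raised without losing validity, then the face lies in $y_e=0$ and is not a facet.

Suppose that (C1) fails for $i,v$, and raise $a_{iv}$ to $1$. The new graph is still bipartite with $S$ as one side. Since $a_{uv}=-2$ for all $u\in S_i$, the verification of (V1)–(V4) above still applies.

Suppose that (C2) fails for $i,j$, and raise $a_{ij}$ to $0$. The nodes $i,j$ have no common neighbor, so (V2) and (V3) are unaffected. Any two edges $iu,jv$ have $a_{uv}<0$, so (V4) still holds.

If $H$ has only one edge $uv$, then $\{zu,zv\}$ is a bipartite component of $\Gamma(a)$ for any third node $z$. If $H$ has exactly two edges and they are disjoint, the four pairs between them form a component that is a path without loops.

*Sufficiency.* Call a pair *anchored* if its component in $\Gamma(a)$ contains a loop. We show that every pair is anchored. Rule (L1) covers the edges, the pairs $ij$ with $S_i\cap S_j\ne\emptyset$, and the pairs $uv$ with $m_{uv}\ge1$. Three kinds of pairs remain.

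(a) Let $u,v\notin S$ with $m_{uv}=0$. If $N(u)$ contains two nodes $i,j$, then $v$ is neutral to the wedge $i,u,j$, and (L3) applies to $uv$. By symmetry, we may assume $|N(u)|,|N(v)|\le1$.

Suppose that $N(u)=\{i\}$ and that $S_i$ contains another node $u'$. By (J1), $uv$ is linked to $iv$. If $m_{u'v}=0$, then $v$ is neutral to the wedge $u,i,u'$, and (L3) applies to $iv$. Otherwise $N(u')\cap N(v)=\{j\}$ for some $j\ne i$, and the path $i,u',j,v$ gives a loop at $iv$ by (L2). The same argument applies with $u$ and $v$ exchanged.

In the remaining case, each of $u,v$ is isolated in $H$ or lies in a component that is a single edge. By (C3), $H$ has an edge outside these components. Both $u$ and $v$ are neutral to it, so (L4) applies.

(b) Let $i\in S$ and $v\notin S\cup S_i$. Take $u$ as in (C1). If $m_{uv}=0$, then $iv$ is linked to $uv$ by (J1), and (a) applies. Otherwise $N(u)\cap N(v)=\{j\}$, and the path $i,u,j,v$ gives a loop at $iv$ by (L2).

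(c) Let $S_i\cap S_j=\emptyset$. Take $u,v$ as in (C2). The neighbor $u$ of $i$ is neutral to the edge $jv$. So (J2) links $ij$ to $iv$, which is anchored by (b).

Thus $\beta(a)=0$, and Theorem 4.2 applies. □

Taking all petals equal, with $|S|\ge2$, gives the 2-partition facets (3). For the projected inequalities, we obtain the following.

**Corollary 5.2.** *Let $b\ge4$.*

1. *An inequality (2) whose petals avoid the core defines a facet if and only if (C1)–(C3) hold and $m_{uv}\le2$ for all distinct $u,v\notin S$.*
2. *A sunflower inequality defines a facet if and only if it satisfies (C2) and is not a bound $y_e\le1$.*

**Proof.** If some $m_{uv}\ge3$, Corollary 4.4 excludes a facet. Otherwise (2) coincides with (8). This proves part 1. In a sunflower, all $m_{uv}\le1$, so (C1) holds. The condition on petals with one node excludes the case of two disjoint edges in (C3). □

Condition (C2) does not follow from the sunflower conditions. Let $p\ge10$, and take a core of six nodes whose petals are the six two-element subsets of four further nodes $1,2,3,4$. This is a sunflower. Consider $S_i=\{1,2\}$ and $S_j=\{3,4\}$. Every pair with one node in each is itself a petal, so (C2) fails. The term $-y_{ij}$ can be deleted without losing validity. Hence Theorem 5.1 of Park et al., 1996, does not hold as printed, and part 2 of Corollary 5.2 is its exact form.

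## 6. Comparison with the projected formulation

We now show that the projection $P$ of Section 2 accounts for only a small part of the unit facets.

**Theorem 6.1.** *Let $b\ge4$. The following statements hold as $p\to\infty$, uniformly in $b$.*

1. *The number of unit facets of $\mathrm{CP}_b$ is $2^{\Theta(p^2)}$. At least $2^{p^2/4-O(p)}$ of them have all coefficients in $\{0,\pm1\}$.*
2. *At most $2^{O(p^{3/2}\log p)}$ of them are defined by inequalities that are valid for $P$ or have the form (3).*

**Proof.** 1. Corollary 4.4 gives the upper bound $4^q$. For the lower bound, let $H$ be a matching with $n=\lfloor p/2\rfloor$ edges. For every two edges, choose one of the four pairs between them, uniformly and independently, and give it coefficient $-1$. All remaining pairs outside $H$ receive coefficient $0$. Conditions (V1)–(V4) hold.

Fix two edges $e,f$ and the negative pair between them. By (J1) and (J2), the four pairs between $e$ and $f$ lie in one component of $\Gamma(a)$. For a third edge $g$, exactly one end of $e$ and exactly one end of $f$ are neutral to $g$. With probability $3/4$, these two ends form a pair with coefficient zero, which then has a loop by (L4). These events are independent for different $g$. So the component has no loop with probability at most $4^{2-n}$.

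If $p$ is odd, let $z$ be the unmatched node. For each edge $uv$, the pairs $zu$ and $zv$ are linked, and any other edge gives one of them a loop by (L4).

By Theorem 4.2 and the union bound, we obtain at least
$$\Bigl(1-\tbinom n2\,4^{2-n}\Bigr)\,4^{\binom n2}=2^{p^2/4-O(p)}$$
facet-defining inequalities. They define distinct facets, since they have the same positive right-hand side and $\mathrm{CP}_b$ is full-dimensional.

2. We have $P\supseteq\mathrm{CP}_b$. So a unit inequality that defines a facet of $\mathrm{CP}_b$ and is valid for $P$ also defines a facet of $P$. By Theorem 2.1, it has the form (2).

If a pair lies in $t$ petals, its coefficient in (2) is at most $1-t$. This remains true when petals meet the core. By Corollary 4.4, $t\le3$, and so
$$\sum_{i\in S}\binom{|S_i|}2\le3\binom p2.$$
The Cauchy–Schwarz inequality gives $\sum_{i\in S}|S_i|=O(p^{3/2})$. The inequality is determined by the ordered pairs $(i,u)$ with $u\in S_i$, so there are $2^{O(p^{3/2}\log p)}$ possibilities. Finally, there are at most $3^p$ inequalities (3). □

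## 7. Concluding remarks

We have characterized the facets of $\mathrm{CP}_b$ with integer coefficients and right-hand side one, for every $b\ge4$. For large $p$, almost all of them cut off points of the projected formulation $P$. We have not studied their separation or their performance as cutting planes.

For $r=1$, both validity and the dimension of the face are decided at $b=2r+2$. This fails for the dimension when $r\ge2$. Let $A$ consist of $r$ disjoint pairs of nodes, and let $B$ consist of $2r+1$ further nodes. Give coefficient $1$ to the pairs between $A$ and $B$, coefficient $-2$ to the $r$ chosen pairs, and coefficient $-1$ to all other pairs in $V=A\cup B$.

Suppose that $U$ has $\kappa$ nodes in $A$ and $\phi$ nodes in $B$, and contains $D$ of the chosen pairs. Then
$$a(U)=\kappa-D-\tfrac12(\phi-\kappa)(\phi-\kappa-1)\le r.$$
The roots are given by $\kappa=r+D$ and $\phi\in\{\kappa,\kappa+1\}$. On them, the linear function $\binom\kappa2-rD-\frac{r-1}2a(U)$ of $\chi^U$ equals $\binom D2$. It vanishes on all roots with at most $2r+3$ nodes, but not on a root with $D=2$ and $2r+4$ nodes.

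Thus, for $r\ge2$, the worst-case value of $b$ from which the dimension is constant lies between $2r+4$ and $6r+1$. Its exact value remains open, as does a combinatorial description of the facets with right-hand side two.
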